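# Transfer of Samples in Policy Search with Unknown Models via Selective Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reuse of source trajectories in policy search when the target transition model is unknown. Tirinzoni et al. (2019) proved that multiple importance sampling is robust to negative transfer if all models and the optimal control variates are known, without establishing a speed-up. We obtain the same guarantee, with the same constants, under neither requirement. If the target dynamics have Gaussian noise and lie in a ball of a reproducing kernel Hilbert space, and the data provide coverage, our algorithm also finds an $\epsilon$-stationary policy from $\widetilde O(1/\epsilon)$ target trajectories. This rate is optimal up to logarithms. It holds for every bounded kernel and involves neither the number of policy parameters nor the dimension of the model class. The result is statistical: model estimation takes polynomial time under a finitely supported prior, while our worst-case procedure enumerates exponentially many models.

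## 1. Introduction

A reinforcement learning agent is often deployed on a system that resembles others for which plenty of experience has been recorded. When new interactions are expensive, one would like the old trajectories to bear most of the cost of learning, and to do no harm if they turn out to be useless.

Sample transfer was first developed for value-based methods (Lazaric et al., 2008; Tirinzoni et al., 2018). Tirinzoni et al. (2019) brought it to policy search by reweighting whole trajectories with multiple importance sampling (MIS). Their Theorem 3.2 states that, with known models and optimal control variates, the convergence bound of REINFORCE also holds for the transfer algorithm. That bound needs order $\epsilon^{-2}$ target trajectories to certify $\|\nabla J\|^2\le\epsilon$. For unknown models, their Theorem 4.1 bounds the mean square error (MSE) of the gradient at a fixed policy.

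Two questions are left open. Does robustness survive when the model is unknown? And can transfer provably help when the model is hard to learn? Their MSE bound charges the entire uncertainty about the model, which in a reproducing kernel Hilbert space (RKHS) may decay as slowly as $M^{-1/2}$ after $M$ target trajectories. This leads back to $\epsilon^{-2}$.

In this paper, we answer both questions. We show that, to first order, the gradient error depends on the *largest eigenvalue* of the posterior covariance of the model rather than on its trace. We then make this eigenvalue small, under any prior, by conditioning on an adaptively chosen part of the data. The model term of the MSE becomes $\widetilde O(1/M)$, even at policies optimized against the estimated model (Theorem 3.3). A minimax argument removes the prior (Theorem 4.1). Our main result, Theorem 4.2, combines robustness to negative transfer with the rate $\widetilde O(1/\epsilon)$, and Proposition 4.1 gives a matching lower bound. Proofs are in Appendix A.

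## 2. Preliminaries

We write $\lesssim$ for inequality up to a universal constant, and $\|\cdot\|$ for the Euclidean or operator norm.

**Policy Search** Let $p(\tau|\theta,f)$ be the density of a $T$-step trajectory under policy $\pi_\theta$, $\theta\in\mathbb R^d$, and transition model $f$. The expected return satisfies $\nabla J(\theta,f)=\mathbb E_{\theta,f}[G_\theta(\tau)]$, where $G_\theta$ is the single-trajectory REINFORCE or GPOMDP estimator. For the target task we write $J(\theta)$. In all convergence statements, $J$ is $L$-smooth, $\sup J-J(\theta_0)\le\Delta$, and $\mathbb E\|G_\theta-\nabla J(\theta)\|^2\le\sigma_G^2$ for every $\theta$.

**Negative Transfer** With step size $0<\eta<2/L$ and batch size $n_{\min}$, the no-transfer algorithm satisfies, for every $k\ge1$,

$$\frac1k\sum_{l<k}\mathbb E\|\nabla J(\theta_l)\|^2\le\frac{\Delta}{\bar\eta k}+\epsilon_0,\qquad \bar\eta=\eta-\frac{\eta^2L}2,\quad \epsilon_0=\frac{\eta L\sigma_G^2}{(2-\eta L)n_{\min}}.\tag{1}$$

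This is Equation (19) of Tirinzoni et al. (2019). As in their Theorem 3.2, a transfer algorithm with minimum batch size $n_{\min}$ is *robust* if it satisfies (1) as well.

**Transfer of Samples** The tasks share a reward function and an initial-state distribution, both arbitrary and possibly unknown. Source policies and source models are known. The following three assumptions are needed for the speed-up, but not for robustness.

**Assumption 1** (Models). *With $x_t=(s_t,a_t)$, the target evolves as $s_{t+1}=f(x_t)+\sigma\xi_t$, with independent $\xi_t\sim\mathcal N(0,I_{d_s})$. The unknown $f$ belongs to the known set $\mathcal F=\{f_{\rm ref}+h:\|h\|_{\mathcal K}\le\Lambda\}$. Here $\|h\|_{\mathcal K}^2$ sums the squared norms of the coordinates of $h$ in a separable RKHS with $\mathcal K(x,x)\le\kappa^2$. Moreover, $\|G_\theta(\tau)\|\le B$ always.*

The reference $f_{\rm ref}$ may be zero or a source model. Let $\nu_{\theta,f}$ be the law of $x_t$ under $\pi_\theta$ and $f$, for $t$ uniform in $\{0,\dots,T-1\}$. Let $\mu_f$ be the same law for a fixed behavior policy, such as a mixture of the source policies.

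**Assumption 2** (Target coverage). *$\nu_{\theta,f}\le W\mu_f$ for every $\theta$.*

**Multiple Importance Sampling** We model the source trajectories as independent draws from the mixture $q=\sum_j\alpha_jp(\cdot|\theta_j,f_j)$. Given $n$ of them and a hypothesized model $g$, the balance heuristic yields

$$\widehat\nabla J(\theta,g)=\frac1n\sum_{i=1}^n\frac{p(\tau_i|\theta,g)}{q(\tau_i)}G_\theta(\tau_i).\tag{2}$$

**Assumption 3** (Source coverage). *$d_2(p(\cdot|\theta,g)\|q):=\int p(\tau|\theta,g)^2/q(\tau)\,d\tau\le\chi$ for all $\theta$ and $g\in\mathcal F$.*

Then (2) has mean $\nabla J(\theta,g)$ and variance at most $B^2\chi/n$. If the reward is known, Assumption 3 can be dropped: simulating $g$ from the source initial states gives the same properties with $\chi=1$.

## 3. Transfer via Selective Observation

We run the behavior policy $M\ge2$ times in the target task. Run $i$ is stopped at a uniformly random time, and $(x_i,y_i)$ denotes its last transition. Let $g(X)\in\mathbb R^D$, $D=Md_s$, stack the values $g(x_i)$, and put $\|h\|_X^2=\|h(X)\|^2/M$.

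Given $f$ and the histories up to the $x_i$, we have $y\sim\mathcal N(f(X),\sigma^2I)$. Draw an independent $\xi'\sim\mathcal N(0,I)$ and set $y^\pm=y\pm\sigma\xi'$. These two vectors are conditionally independent, each with law $\mathcal N(f(X),2\sigma^2I)$. Our rate is

$$\omega_M=\frac{B^2T^2W^2\beta^2\,(d_s+\log(\beta M))}{M},\qquad\beta=\max\{1,\kappa\Lambda/\sigma\}.$$

### 3.1. An Operator-norm Bound on the MSE

We start from two standard facts on kernel regression. Let $\hat f$ minimize $\|g(X)-y^+\|$ over $g\in\mathcal F$, and define $\rho$ by $\rho^4=16\beta^2\sigma^4(d_s+2\log M)/M$.

**Lemma 3.1.** *Let Assumption 1 hold.*

*(a) With probability at least $1-1/M$, for $\mu=\mu_f$ and all $h$ in the RKHS,*

$$\|h\|_{L^2(\mu)}^2\le2\|h\|_X^2+\zeta\|h\|_{\mathcal K}^2,\qquad\zeta=\frac{20\kappa^2\log M}{M}.\tag{3}$$

*(b) $\mathbb E\|\hat f-f\|_X^4\le\rho^4$ and $\mathbb P(\|\hat f-f\|_X>\rho)\le1/M$.*

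The squared model error $\rho^2$ is only of order $M^{-1/2}$. The next result shows that it enters the MSE through its square, and isolates the quantity that matters at first order.

**Theorem 3.1.** *Under Assumption 1, fix $X$ and a model $f_0\in\mathcal F$ that satisfies Assumption 2 and (3) with $\mu=\mu_{f_0}$. For a distribution $\psi$ on $\mathcal F$ and $u\in\mathcal F$, let*

$$\Sigma=\mathbb E_{g\sim\psi}\big[(g-u)(X)\,(g-u)(X)^\top\big],\qquad r^4=\mathbb E_{g\sim\psi}\|g-f_0\|_X^4+\|u-f_0\|_X^4.$$

*Then, for every $\theta$,*

$$\mathbb E_{g\sim\psi}\|\nabla J(\theta,g)-\nabla J(\theta,u)\|^2\lesssim\frac{B^2TW\|\Sigma\|}{\sigma^2M}+B^2T^2W^2\Big(\frac{r^4}{\sigma^4}+\frac{\beta^2\log M}{M}\Big).$$

### 3.2. Controlling the Posterior Covariance

We therefore want a posterior with small variance in *every* direction. Conditioning on all the data controls each fixed direction on average, but the worst direction may depend on the data, and an optimizer may find it.

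Algorithm 1 treats the observation as a reserve of information. It repeatedly extracts a noisy measurement along the directions that are still uncertain, and it discards whatever is left at the end. The posterior conditions only on the list $Z$ of extracted measurements.

> **Algorithm 1** Selective Observation
>
> **Require:** the law of $v\in\mathbb R^D$, supported in a ball of radius $R$, and an observation $y\sim\mathcal N(v,I)$
>
> 1. Set $\lambda=1+9\log(2D(1+R^2))$, $N=0$, $w=y$, and let $Z$ be empty.
> 2. Let $P$ project onto the eigenspaces of $\mathrm{Cov}(v|Z)$ with eigenvalue above $\lambda$.
> 3. If $P=0$ or $\|N\|>\lambda-1$, return $Z$.
> 4. With $A=P/\lambda$ and $Q=I-N/\lambda$, draw $z\sim\mathcal N(AQ^{-1}w,\;A-AQ^{-1}A)$.
> 5. Append $z$ to $Z$, set $w\leftarrow w-z$ and $N\leftarrow N+P$, and go to line 2.

**Theorem 3.2** (Selective observation). *For every law of $v$, Algorithm 1 stops after at most $D\lambda$ measurements, and $\mathbb E\|\mathrm{Cov}(v|Z)\|\le\lambda+1$.*

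Each measurement multiplies the posterior by $\exp(\langle z,v\rangle-v^\top Av/2)$, up to normalization. Hence the algorithm runs in polynomial time when the prior is given as a finite list.

### 3.3. The Resulting Estimator

As in Tirinzoni et al. (2019), suppose for now that $f\sim\varphi$, independently of the source data. Let $\mathcal I$ consist of $y^+$ and the histories up to the $x_i$. We run Algorithm 1 on $y^-/(\sqrt2\sigma)$, using the law of $v=f(X)/(\sqrt2\sigma)$ given $\mathcal I$ and $R=\beta\sqrt M$. Our model is $\tilde f=\mathbb E[f|\mathcal I,Z]\in\mathcal F$.

**Theorem 3.3.** *Let $\varphi$ be any prior under which Assumptions 1–3 hold almost surely. Let $\theta$ be computed in any way from $\tilde f$, source trajectories and independent randomness. If (2) uses $n$ further source trajectories, then*

$$\mathbb E\|\widehat\nabla J(\theta,\tilde f)-\nabla J(\theta,f)\|^2\le\frac{B^2}{n}\,\mathbb E\,d_2\big(p(\cdot|\theta,\tilde f)\|q\big)+C\omega_M,$$

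*where $C$ is a universal constant.*

The term $C\omega_M$ replaces both model terms in Theorem 4.1 of Tirinzoni et al. (2019), at the price of requiring coverage and an RKHS ball. The gap can be polynomial. Fix $T$, take $k$ uniformly played actions, $\mathcal K(x,x')=\mathbf 1\{a=a'\}$ and $\sigma=\Lambda=d_s=1$, and let $f$ take independent values $\pm k^{-1/2}$ on the actions. After $M=k^2$ trajectories, each sign is still uncertain with constant probability. Their posterior-variance term is then of order $M^{-1/2}$, whereas $\omega_M$ is of order $\log M/M$.

## 4. The Case of Unknown Priors

### 4.1. Minimax Model Selection

We now let $f\in\mathcal F$ be arbitrary. The source data tell the agent which policies it would visit under each hypothesized model. It can thus select a model by minimizing the worst-case gradient error along those paths.

This requires a version of (2) with light tails. We split the source data into $K$ groups of size $n$, a power of two.

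**Lemma 4.1.** *Under Assumptions 1 and 3, group $k$ yields an estimator $\widehat\nabla_kJ(\theta,g)$ of norm at most $B$ such that, for all fixed $\theta$ and $g\in\mathcal F$,*

$$\mathbb E\exp\big(\|\widehat\nabla_kJ(\theta,g)-\nabla J(\theta,g)\|^2/e_n^2\big)\le2,$$

*where $e_n^2$ is a universal multiple of $B^2\chi/n$.*

> **Algorithm 2** Minimax Model Selection
>
> 1. Collect $(X,y^+,y^-)$ and set $\mathcal C=\{g\in\mathcal F:\|g-\hat f\|_X\le\rho\}$.
> 2. Take a maximal set $\mathcal G\subset\mathcal C$ whose vectors $g(X)$ are more than $\sigma/M$ apart.
> 3. For each $u\in\mathcal G$, set $\theta_0(u)=\theta_0$ and $\theta_{k+1}(u)=\theta_k(u)+\frac1L\widehat\nabla_kJ(\theta_k(u),u)$.
> 4. For $u,g\in\mathcal G$, set $\ell(u,g)=\frac1K\sum_{k<K}\|\widehat\nabla_kJ(\theta_k(u),u)-\widehat\nabla_kJ(\theta_k(u),g)\|^2$.
> 5. Choose a randomized rule $\hat u:\mathbb R^D\to\mathcal G$ that minimizes $\max_{g\in\mathcal G}\mathbb E_{y\sim\mathcal N(g(X),2\sigma^2I)}\,\ell(\hat u(y),g)$ to within $B^2/M$.
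> 6. Set $\tilde f=\hat u(y^-)$ and return $\hat\theta=\theta_k(\tilde f)$ for a uniformly random $k<K$.

**Theorem 4.1.** *Let Assumptions 1–3 hold and $K\ge\log M+2D\log(1+2\beta M^{3/2})$. With $\theta_k=\theta_k(\tilde f)$ and a universal constant $C$,*

$$\frac1K\sum_{k<K}\mathbb E\|\widehat\nabla_kJ(\theta_k,\tilde f)-\nabla J(\theta_k)\|^2\le C\Big(\omega_M+\frac{B^2\chi}{n}\Big),\tag{4}$$

$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\frac{2L\Delta}{K}+C\Big(\omega_M+\frac{B^2\chi}{n}\Big).\tag{5}$$

The same $M$ target trajectories serve all $K$ steps, however large $K$ is.

### 4.2. Robustness to Negative Transfer

If the assumptions fail, Algorithm 2 may return a poor policy. An elementary sequential test protects against this. A *test* of $\theta$ averages $G_\theta$ over $m=\lceil256\sigma_G^2/\epsilon\rceil$ new on-policy trajectories, and it is *passed* if the average has norm at most $\sqrt\epsilon/2$. Put

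$$H=\lceil\log_2(2/\delta)\rceil,\qquad b=\lceil m/n_{\min}\rceil,\qquad j_0=\lceil\log_2(8Hb/\delta)\rceil.$$

A candidate is *rejected* as soon as, for some $j\ge j_0$, at most half of its first $j$ tests are passed.

> **Algorithm 3** Robust Transfer with Unknown Models
>
> 1. In iteration $0$, compute the first no-transfer iterate $\vartheta_1$ from $\theta_0$. Also obtain $H$ candidates by running Algorithm 2 on disjoint data, and test each $j_0$ times.
> 2. While some candidate is not rejected, use the first such candidate as the iterate. Collect $n_{\min}$ trajectories per iteration, completing a new test every $b$ iterations.
> 3. Once all candidates are rejected, continue the no-transfer algorithm from $\vartheta_1$.

**Theorem 4.2** (Robustness and positive transfer). *Let $0<\epsilon\le\epsilon_0$ and $\delta\in(0,1)$.*

*(i) Without Assumptions 1–3, and for arbitrary candidates, Algorithm 3 satisfies (1) for every $k\ge1$.*

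*(ii) Let Assumptions 1–3 hold, with $\sigma_G^2,\epsilon\le B^2$. For suitable $M,K,n$, with probability at least $1-\delta$, we have $\|\nabla J(\theta_l)\|^2\le\epsilon$ for all $l\ge1$. Computing $\theta_1$ takes*

$$n_{\min}+\widetilde O\Big(\frac{B^2T^2W^2\beta^2d_s}{\epsilon}\Big)\quad\text{target trajectories}$$

*and $\widetilde O\big(B^2\chi(L\Delta+B^2T^2W^2\beta^2d_s^2)/\epsilon^2\big)$ source trajectories.*

Here $\widetilde O$ hides only logarithms of the displayed quantities and of $1/\delta$. The target rate cannot be improved.

**Proposition 4.1.** *For every $M$, there are two target tasks satisfying Assumptions 1–3, with $B,T,W,\beta,d_s,\chi,L,\Delta$ bounded by universal constants, such that any algorithm using $M$ target trajectories has $\mathbb E\|\nabla J(\hat\theta)\|^2\ge1/(4000M)$ on one of them. This holds with unlimited source data.*

**Discussion** Only the first batch of Algorithm 3 exceeds $n_{\min}$. Making (1) at most $2\epsilon$ requires $kn_{\min}\ge L\Delta\sigma_G^2/(8\epsilon^2)$, so the extra $\widetilde O(1/\epsilon)$ trajectories are a vanishing fraction of that budget as $\epsilon\to0$. When the assumptions hold, they are all the target data needed, and the $\epsilon^{-2}$ cost moves to the sources.

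**Remark 4.1** (Limitations). The set $\mathcal G$ can be exponentially large, so Theorem 4.2(ii) concerns samples and not running time. We claim optimality only in $\epsilon$, and we report no experiments.

## 5. Related Works

Our starting point is Tirinzoni et al. (2019). We take from them the setting, the notion of robustness, and the idea of choosing the model for its effect on the gradient. Their robustness proof rests on the variance bound of Owen & Zhou (2000), which concerns a fixed parameter. Our bounds also cover iterates that depend on the stored data.

Without transfer, variance reduction attains $O(\epsilon^{-3/2})$ trajectories (Xu et al., 2020; Paczolay et al., 2024). Montenegro et al. (2026) reach $\widetilde O(1/\epsilon)$ with an efficient model-free method that reuses trajectories. They assume bounded variance of trajectory-level weights and cover the parameter space, which brings in the policy dimension. Dong et al. (2021) avoid that dimension but pay for the complexity of the model class, and the regret bounds of Kakade et al. (2020) for kernel dynamics depend on the information gain. Our target bound has none of these factors, although its assumptions differ from theirs. Kallus & Uehara (2020) estimate off-policy gradients efficiently under bounded occupancy ratios. Like them, we exploit a second-order remainder. Liu et al. (2026) and Hemo et al. (2026) use simulators as control variates.

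The difficulty addressed in Section 3.2 is that of Bayesian adaptive data analysis, where Elder (2016) showed that the posterior mean can fail. Algorithm 1 is a discrete form of stochastic localization (Eldan, 2013), in the Bayesian reading described by Klartag & Putterman (2021). Splitting a Gaussian observation is known as data fission (Leiner et al., 2025), and our use of Lieb's theorem follows Tropp (2011). Lemma 3.1(a) is a variant of a bound of Rudi et al. (2013). Lemma 4.1 combines vector median-of-means (Hsu & Sabato, 2016) with the intersected confidence sets of Devroye et al. (2016). Validating several candidates on new samples follows Ghadimi & Lan (2013).

## 6. Conclusion

We showed that robustness to negative transfer requires neither known models nor optimal control variates. For kernel dynamics with coverage, source trajectories reduce the target cost to $\widetilde O(1/\epsilon)$, which up to logarithms is the cost of a single unknown scalar. It remains open whether this worst-case rate can be reached in polynomial time.

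## References

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

Dong, K., Yang, J., and Ma, T. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

Elder, S. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

Hemo, O., Sefi, I., Mutti, M., Tamar, A., and Levy, K. Simulation-aided reinforcement learning with control variates. arXiv:2611.12643, 2026.

Hsu, D. and Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

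Kallus, N. and Uehara, M. Statistically efficient off-policy policy gradients. *ICML*, 2020.

Klartag, B. and Putterman, E. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496, 2021.

Lazaric, A., Restelli, M., and Bonarini, A. Transfer of samples in batch reinforcement learning. *ICML*, 2008.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. Data fission: Splitting a single data point. *JASA*, 2025.

Lieb, E. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Advances in Mathematics*, 1973.

Liu, X., Zhao, R., Chaudhuri, A., Neary, C., Topcu, U., and Fridovich-Keil, D. Multi-fidelity policy gradients stabilize data-scarce reinforcement learning. arXiv:2610.02505, 2026.

Montenegro, A., Mansutti, F., Mussi, M., Papini, M., and Metelli, A. M. Reusing trajectories in policy gradients enables fast convergence. *ICML*, 2026.

Owen, A. and Zhou, Y. Safe and effective importance sampling. *JASA*, 2000.

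Paczolay, G., Papini, M., Metelli, A. M., Harmati, I., and Restelli, M. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. *Machine Learning*, 2024.

Rudi, A., Canas, G., and Rosasco, L. On the sample complexity of subspace learning. *NeurIPS*, 2013.

Tirinzoni, A., Sessa, A., Pirotta, M., and Restelli, M. Importance weighted transfer of samples in reinforcement learning. *ICML*, 2018.

Tirinzoni, A., Salvini, M., and Restelli, M. Transfer of samples in policy search via multiple importance sampling. *ICML*, 2019.

Tropp, J. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.

Tropp, J. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

Xu, P., Gao, F., and Gu, Q. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*, 2020.

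## A. Proofs

### A.1. Proof of Lemma 3.1

(a) We use Theorem 7.7.1 of Tropp (2015). Let $Y_i$ be independent, centered, symmetric matrices with $Y_i\preceq I$ and $\sum_i\mathbb EY_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+1/3$,

$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iY_i\big)\ge t\Big)\le\frac{4\operatorname{Tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+t/3}\Big).$$

It suffices to treat scalar $h$. Put $c=\kappa^2/\zeta=M/(20\log M)$. If $c\le1$, then (3) follows from $|h(x)|\le\kappa\|h\|_{\mathcal K}$.

Otherwise, fix a finite-dimensional subspace of the RKHS and let $k_i$ be the projection of $\mathcal K(x_i,\cdot)$ onto it. Set $\Gamma=\mathbb Ek_ik_i^\top$, $\phi_i=(\Gamma+\zeta I)^{-1/2}k_i$ and $S=\mathbb E\phi_i\phi_i^\top$. Then $\|\phi_i\|^2\le c$, $S\preceq I$ and $\operatorname{Tr}S\le c$.

The matrices $Y_i=S-\phi_i\phi_i^\top$ satisfy $\mathbb EY_i^2\preceq cS$. With $e$ a top unit eigenvector of $S$, take $V=Mc\,(S+(1-\|S\|)ee^\top)$. Then $\|V\|=Mc$ and $\operatorname{Tr}V/\|V\|\le2c$. The choice $t=M/2$ is admissible and gives failure probability at most

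$$8c\,e^{-M/(10c)}=8c/M^2\le1/M.$$

Outside this event, $\Gamma-\frac1M\sum_ik_ik_i^\top\preceq(\Gamma+\zeta I)/2$, which is (3) on the subspace. Along increasing subspaces with dense union, the events on which (3) holds decrease. Their intersection has probability at least $1-1/M$, and on it (3) extends to all $h$ by continuity.

(b) Write $y^+=f(X)+\sqrt2\sigma\xi^+$. The vector $\hat f(X)$ is the projection of $y^+$ onto a compact convex set containing $f(X)$. Hence

$$\|\hat f-f\|_X^2\le\frac{\sqrt2\sigma}M\langle\xi^+,(\hat f-f)(X)\rangle=\langle\Xi,\hat f-f\rangle_{\mathcal K}\le2\Lambda\|\Xi\|_{\mathcal K},$$

where $\Xi=\frac{\sqrt2\sigma}{M}\sum_i\mathcal K(x_i,\cdot)\xi_i^+$. We have $\mathbb E\|\Xi\|_{\mathcal K}^2\le2\sigma^2\kappa^2d_s/M$, which gives the moment bound. Moreover, $\|\Xi\|_{\mathcal K}$ is $\sigma\kappa\sqrt{2/M}$-Lipschitz in $\xi^+$. By Gaussian concentration, it exceeds $\sigma\kappa\sqrt{2/M}\,(\sqrt{d_s}+\sqrt{2\log M})$ with probability at most $1/M$. This gives the tail bound. □

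### A.2. Proof of Theorem 3.1

The left-hand side is at most $4B^2$, so we may assume $\beta^2\log M\le M$. Let $\mathbb E_0$ denote expectation under $p(\cdot|\theta,f_0)$, and let $\xi_t=(s_{t+1}-f_0(x_t))/\sigma$. For $\|h\|_{\mathcal K}\le2\Lambda$, define

$$S_h=\frac1\sigma\sum_{t<T}\langle h(x_t),\xi_t\rangle,\qquad V_h=\frac1{\sigma^2}\sum_{t<T}\|h(x_t)\|^2.$$

The terms of $S_h$ are martingale differences. By Assumption 2 and (3),

$$\mathbb E_0S_h^2=\mathbb E_0V_h\le TW\Big(\frac{2\|h\|_X^2}{\sigma^2}+\frac{80\beta^2\log M}{M}\Big).\tag{6}$$

*The remainder.* The likelihood ratio of $f_0+h$ with respect to $f_0$ is $e^{Y}$, where $Y=S_h-V_h/2$. Since $e^Y-1-Y\ge0$ and $\mathbb E_0e^Y=1$,

$$\mathbb E_0|e^Y-1-S_h|\le\mathbb E_0[e^Y-1-Y]+\tfrac12\mathbb E_0V_h=\mathbb E_0V_h.$$

With the bounded linear map $\mathcal Lh=\mathbb E_0[G_\theta S_h]$, it follows that

$$\|\nabla J(\theta,f_0+h)-\nabla J(\theta,f_0)-\mathcal Lh\|\le B\,\mathbb E_0V_h.$$

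Apply this to $h=g-f_0$ and to $h=u-f_0$, subtract, square, and use (6). We obtain

$$\mathbb E_\psi\|\nabla J(\theta,g)-\nabla J(\theta,u)-\mathcal L(g-u)\|^2\lesssim B^2T^2W^2\Big(\frac{r^4}{\sigma^4}+\frac{\beta^2\log M}{M}\Big).$$

*The linear term.* Let $z_j(g)$ be coordinate $j$ of $\mathcal L(g-u)$, and let $m_j^2=\mathbb E_\psi z_j^2$. When $m_j>0$, define $h_j=\mathbb E_\psi[z_j(g)(g-u)]/m_j$. Cauchy–Schwarz gives $\|h_j\|_{\mathcal K}\le2\Lambda$ and $\langle e,h_j(X)\rangle^2\le e^\top\Sigma e$ for every $e$. Thus $\|h_j\|_X^2\le\|\Sigma\|/M$.

By linearity, $m_j=(\mathcal Lh_j)_j=\mathbb E_0[G_{\theta,j}S_{h_j}]$. Cauchy–Schwarz and (6) yield

$$m_j^2\le\mathbb E_0[G_{\theta,j}^2]\;TW\Big(\frac{2\|\Sigma\|}{\sigma^2M}+\frac{80\beta^2\log M}{M}\Big).$$

Summing over $j$, with $\mathbb E_0\|G_\theta\|^2\le B^2$, bounds $\mathbb E_\psi\|\mathcal L(g-u)\|^2$ and completes the proof. □

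### A.3. Proof of Theorem 3.2

A subscript $k$ denotes the value after $k$ measurements, and $\Sigma_k=\mathrm{Cov}(v|Z_k)$. We always have $\|N_k\|\le\lambda$ and $\operatorname{Tr}N_k\ge k$, so there are at most $D\lambda$ measurements. Whenever line 4 is reached, $Q_k\succeq I/\lambda$. Hence $A_kQ_k^{-1}A_k\preceq\lambda A_k^2=A_k$, and the draw is well defined.

*Step 1: the law of a measurement.* We claim that $w_k\sim\mathcal N(Q_kv,Q_k)$ given $(v,Z_k)$. This holds for $k=0$. If it holds for $k$, then $(z,w_k)$ is conditionally Gaussian with

$$\mathbb Ez=A_kv,\qquad\mathrm{Cov}(z)=A_k,\qquad\mathrm{Cov}(z,w_k)=A_k.$$

So $w_k-z$ is conditionally independent of $z$, with mean $(Q_k-A_k)v$ and covariance $Q_k-A_k=Q_{k+1}$. This proves the claim. It also shows that $\lambda z\sim\mathcal N(P_kv,\lambda P_k)$ given $(v,Z_k)$.

*Step 2: the covariance decreases.* The error covariance of the conditional mean is at most that of the best affine estimator, in the semidefinite order. Since $P_k$ commutes with $\Sigma_k$,

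$$\mathbb E[\Sigma_{k+1}|Z_k]\preceq\Sigma_k':=\Sigma_k-P_k\Sigma_k^2(\Sigma_k+\lambda I)^{-1}.$$

Passing from $\Sigma_k$ to $\Sigma_k'$ replaces each eigenvalue $\lambda s$ with $s>1$ by $\lambda s/(s+1)$. The other eigenvalues and all eigenvectors are unchanged.

Define $U(\Sigma)=2I-\lambda(\Sigma+\lambda I)^{-1}$. This map is operator monotone and operator concave, and $I\preceq U\preceq2I$. For $s>1$,

$$\frac{U(\lambda s)}{U(\lambda s/(s+1))}=1+\frac{s^2}{3s^2+4s+1}\ge\frac98>e^{1/9}.$$

By Jensen's inequality and the operator monotonicity of the logarithm,

$$\log\mathbb E[U(\Sigma_{k+1})|Z_k]\preceq\log U(\Sigma_k')\preceq\log U(\Sigma_k)-P_k/9.\tag{7}$$

*Step 3: the reserve is rarely exhausted.* Lieb's theorem (Lieb, 1973) states that, for symmetric $Y$, the map $O\mapsto\operatorname{Tr}\exp(Y+\log O)$ is concave on positive definite matrices. Let

$$\Phi_k=\operatorname{Tr}\exp\big(N_k/9+\log U(\Sigma_k)\big).$$

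The matrix $N_{k+1}=N_k+P_k$ is determined by $Z_k$. Lieb's theorem, (7) and the monotonicity of $\operatorname{Tr}\exp$ give

$$\mathbb E[\Phi_{k+1}|Z_k]\le\operatorname{Tr}\exp\big(N_{k+1}/9+\log\mathbb E[U(\Sigma_{k+1})|Z_k]\big)\le\Phi_k.$$

The stopping time is bounded, so at termination $\mathbb E\Phi\le\Phi_0\le2D$. Since $\Phi\ge e^{\|N\|/9}$,

$$\mathbb P(\|N\|>\lambda-1)\le2De^{-(\lambda-1)/9}=\frac1{1+R^2}.$$

On this event, $\|\mathrm{Cov}(v|Z)\|\le R^2$. Otherwise the algorithm stopped with $P=0$, so $\|\mathrm{Cov}(v|Z)\|\le\lambda$. □

### A.4. Proof of Theorem 3.3

Let $\psi$ be the law of $f$ given $(\mathcal I,Z)$, and let $f'$ be a conditionally independent draw from $\psi$. Then $(f',\mathcal I)$ has the same law as $(f,\mathcal I)$. So $f'$ satisfies Assumption 2, and (3) holds for $\mu_{f'}$ with probability at least $1-1/M$.

On that event, apply Theorem 3.1 with $f_0=f'$ and $u=\tilde f$. Off it, use the bound $4B^2$. Theorem 3.2, applied conditionally on $\mathcal I$, gives

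$$\mathbb E\|\Sigma\|\le2\sigma^2(\lambda+1)\lesssim\sigma^2(d_s+\log(\beta M)).$$

Since $\hat f$ is a function of $\mathcal I$, Jensen's inequality and Lemma 3.1(b) give

$$\mathbb Er^4\le2\,\mathbb E\|f-f'\|_X^4\le32\,\mathbb E\|f-\hat f\|_X^4\le32\rho^4.$$

Given $(\mathcal I,Z)$, the parameter $\theta$ is independent of $f$, and the bound of Theorem 3.1 does not depend on $\theta$. Therefore $\mathbb E\|\nabla J(\theta,\tilde f)-\nabla J(\theta,f)\|^2\lesssim\omega_M$.

Finally, given $(f,\tilde f,\theta)$, the estimator (2) has mean $\nabla J(\theta,\tilde f)$ and variance at most $B^2d_2(p(\cdot|\theta,\tilde f)\|q)/n$. The bias–variance decomposition concludes the proof. □

### A.5. Proof of Lemma 4.1

For $0\le i\le\log_2n$, split the group into $2^i$ equal blocks and compute (2) on each. By Chebyshev's inequality, each block estimate is within $r_i=2B\sqrt{\chi2^i/n}$ of $\nabla J(\theta,g)$ with probability at least $3/4$.

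Let $\mathcal S_i$ be the set of points of norm at most $B$ that are within $r_i$ of more than half of these estimates. Two majorities intersect, so $\mathcal S_i$ has diameter at most $2r_i$. By Hoeffding's inequality, it misses $\nabla J(\theta,g)$ with probability at most $e^{-2^i/8}$.

Output a point of $\bigcap_{i'\ge i}\mathcal S_{i'}$ for the smallest $i$ that makes this set nonempty, or $0$ if there is no such $i$. If $\nabla J(\theta,g)$ lies in $\mathcal S_{i'}$ for all $i'\ge i$, then the output lies in $\mathcal S_i$. Hence

$$\mathbb P\big(\|\widehat\nabla_kJ-\nabla J\|^2>16B^2\chi2^i/n\big)\le\sum_{i'\ge i}e^{-2^{i'}/8}\le9e^{-2^i/8}.$$

For $2^i>n$ the probability is zero, because the error is at most $2B$ and $\chi\ge1$. Integrating this exponential tail proves the lemma. □

### A.6. Proof of Theorem 4.1

*Step 1: a good event.* The vectors $g(X)$, $g\in\mathcal F$, lie in a ball of radius $\beta\sigma\sqrt M$. A volume comparison gives $|\mathcal G|\le(1+2\beta M^{3/2})^D$, so $K\ge\log(M|\mathcal G|^2)$.

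Given $(X,y^+)$, the parameter $\theta_k(u)$ depends only on the groups before $k$. For fixed $u,g\in\mathcal G$, let

$$E_{u,g}=\sum_{k<K}\|\widehat\nabla_kJ(\theta_k(u),g)-\nabla J(\theta_k(u),g)\|^2.$$

Lemma 4.1 and successive conditioning give $\mathbb E\exp(E_{u,g}/e_n^2)\le2^K$. By Markov's inequality and a union bound, with probability at least $1-1/M$,

$$E_{u,g}/K\le2e_n^2\quad\text{for all }u,g\in\mathcal G.\tag{8}$$

Let $\mathcal E$ be the event that (8) holds, (3) holds for $\mu_f$, and $f\in\mathcal C$. Its complement has probability at most $3/M$ and contributes at most $12B^2/M\lesssim\omega_M$ to (4). From now on, condition on $X$, $y^+$ and the source data, within $\mathcal E$. The loss $\ell$ is then fixed, and still $y^-\sim\mathcal N(f(X),2\sigma^2I)$.

*Step 2: the value of the game.* The risk vectors of randomized rules form a bounded convex subset of $\mathbb R^{\mathcal G}$. By the minimax theorem, the optimal value in line 5 equals the largest Bayes risk over priors on $\mathcal G$.

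Fix such a prior, and consider the following rule. Run Algorithm 1 on $y/(\sqrt2\sigma)$, with $v=g(X)/(\sqrt2\sigma)$ and $R=\beta\sqrt M$. Let $\psi$ be the posterior of $g$ given $Z$. Its mean $\bar g$ lies in the convex set $\mathcal C$, so by maximality of $\mathcal G$ we can output $u\in\mathcal G$ with $\|u(X)-\bar g(X)\|\le\sigma/M$.

Given $Z$, the parameters $\theta_k(u)$ are fixed. Apply Theorem 3.1 to each of them, with $f_0$ equal to the true model $f$. All members of $\mathcal C$ are within $2\rho$ of $f$ in $\|\cdot\|_X$, so $r^4\le32\rho^4$. Also, $\|\Sigma\|\le2\sigma^2\|\mathrm{Cov}(v|Z)\|+\sigma^2$. Theorem 3.2 then gives, for every $k$,

$$\mathbb E\|\nabla J(\theta_k(u),u)-\nabla J(\theta_k(u),g)\|^2\lesssim\omega_M.$$

Using (8) for the pairs $(u,u)$ and $(u,g)$, we get $\mathbb E\ell(u,g)\lesssim\omega_M+e_n^2$. The prior was arbitrary, so $\hat u$ has risk $\lesssim\omega_M+e_n^2$ at every $g\in\mathcal G$.

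*Step 3: the true model.* Choose $f^\circ\in\mathcal G$ with $\|f^\circ(X)-f(X)\|\le\sigma/M$. By Pinsker's inequality, the laws of $y^-$ under $f$ and $f^\circ$ are within $1/M$ in total variation. Since $0\le\ell\le4B^2$, we obtain $\mathbb E\ell(\tilde f,f^\circ)\lesssim\omega_M+e_n^2$.

Theorem 3.1, with $\psi$ the point mass at $f$, $u=f^\circ$ and $f_0=f$, gives $\|\nabla J(\theta,f^\circ)-\nabla J(\theta,f)\|^2\lesssim\omega_M$ for all $\theta$. Together with (8) for the pair $(\tilde f,f^\circ)$ and the triangle inequality, this proves (4).

*Step 4: stationarity.* For any vector $z$, smoothness gives

$$J(\theta+z/L)-J(\theta)\ge\frac{\|\nabla J(\theta)\|^2-\|z-\nabla J(\theta)\|^2}{2L}.$$

Summing along the selected path and applying (4) proves (5). □

### A.7. Proof of Theorem 4.2

Condition on the candidates, and attach to each an infinite sequence of independent tests. Among $j$ independent events of probability at most $p$, at least half occur with probability at most $(4p)^{j/2}$. Let $\Gamma$ be the gradient norm at a candidate. Call the candidate *bad* if $\Gamma^2>\epsilon$, and *good* if $\Gamma^2\le\epsilon/16$.

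A bad candidate passes a test only if the estimation error is at least $\Gamma/2$. By Chebyshev's inequality, this has probability at most $\epsilon/(64\Gamma^2)$. So, for $j\ge j_0\ge2$,

$$\mathbb P(\text{it survives }j\text{ tests})\le2^{-j}\epsilon/\Gamma^2.\tag{9}$$

A good candidate fails a test only if the error exceeds $\sqrt\epsilon/4$, which has probability at most $1/16$. The probability that it is ever rejected is therefore at most $\sum_{j\ge j_0}2^{-j}\le\delta/4$.

(i) Let $\vartheta_0=\theta_0,\vartheta_1,\dots$ be the no-transfer run, which is independent of the candidates and tests. Smoothness gives

$$\mathbb EJ(\vartheta_{l+1})-\mathbb EJ(\vartheta_l)\ge\bar\eta\big(\mathbb E\|\nabla J(\vartheta_l)\|^2-\epsilon_0\big),$$

$$\sup J-J(\vartheta)\ge\frac{\|\nabla J(\vartheta)\|^2}{2L}\ge\bar\eta\|\nabla J(\vartheta)\|^2.$$

Use the first inequality for $l\le i-2$ and the second at $\vartheta_{i-1}$. For every $i\ge1$, this gives

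$$\sum_{l<i}\mathbb E\|\nabla J(\vartheta_l)\|^2\le\Delta/\bar\eta+(i-1)\epsilon_0.\tag{10}$$

Compared with (1), one $\epsilon_0$ is left over, and it pays for the bad candidates. Indeed, each $j\ge j_0$ that a candidate survives gives it at most $b$ further iterations. By (9), the expected sum of $\|\nabla J\|^2$ over all iterations spent at bad candidates is at most $Hb\,2^{1-j_0}\epsilon\le\epsilon_0$. Every iteration at any other candidate contributes at most $\epsilon\le\epsilon_0$.

Let $t\le k-1$ be the number of the first $k$ iterations spent at candidates. The other iterates are $\vartheta_0,\dots,\vartheta_{k-t-1}$, and $t$ is independent of that run. By (10),

$$\sum_{l<k}\mathbb E\|\nabla J(\theta_l)\|^2\le\Delta/\bar\eta+\mathbb E\big[(k-t-1)\epsilon_0+t\epsilon_0\big]+\epsilon_0=\Delta/\bar\eta+k\epsilon_0.$$

(ii) Choose $M=\widetilde O(B^2T^2W^2\beta^2d_s/\epsilon)$, $n=O(B^2\chi/\epsilon)$ and $K=\widetilde O(L\Delta/\epsilon+Md_s)$ so that Theorem 4.1 applies and (5) is at most $\epsilon/32$. By Markov's inequality, each candidate is good with probability at least $1/2$, independently of the others. There are three ways to fail:

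- No candidate is good. This has probability at most $2^{-H}\le\delta/2$.
- The first good candidate is eventually rejected. This has probability at most $\delta/4$.
- Some bad candidate survives its initial tests. By (9), this has probability at most $H2^{-j_0}\le\delta/8$.

Otherwise, every $\theta_l$ with $l\ge1$ is a candidate that is not bad. Iteration $0$ uses $n_{\min}+H(M+j_0m)$ target trajectories and $HKn$ source trajectories, which gives the stated counts. □

### A.8. Proof of Proposition 4.1

Take $T=2$, no discounting, $d=d_s=\sigma=\Lambda=1$, $\mathcal K\equiv1$, $f_{\rm ref}=0$ and $s_0=0$. There are four actions, drawn independently of the state with probabilities

$$\pi_\theta=\tfrac18\,(2+\cos\theta,\;2-\cos\theta,\;2+\sin\theta,\;2-\sin\theta).$$

The single source has model $0$ and policy $\pi_0$, which is also the behavior policy. The two targets are $f_\pm\equiv\pm u$, with $u=1/(4\sqrt M)$.

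Let $c=\mathbb P(|\xi|\le u)\ge3u/4$ for $\xi\sim\mathcal N(0,1)$. Action 1 earns $c\,\mathbf 1\{s\ne0\}$, action 3 earns $\operatorname{sign}(s)$, and the others earn zero. The assumptions hold with $B=2$, $W=3$, $\chi=9e^2$ and $L=\Delta=1$. The returns are

$$J_\pm(\theta)=\tfrac c8\big[(2+\cos\theta)\pm(2+\sin\theta)\big],$$

so $J_+'(\theta)^2+J_-'(\theta)^2=c^2/32$ for every $\theta$.

The algorithm observes $2M$ target transitions. The Kullback–Leibler divergence between the two laws of its observations is thus at most $2M(2u)^2/2=1/4$, and their total variation distance is below $1/2$. Integrating against the minimum of the two laws,

$$\mathbb E_+J_+'(\hat\theta)^2+\mathbb E_-J_-'(\hat\theta)^2\ge c^2/64.$$

One of the two terms is therefore at least $c^2/128\ge1/(4000M)$. □
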